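# Polynomial-Time MAP Inference in Sum-Product Networks up to ε-Contamination

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sum-product networks compute marginal probabilities in linear time, but finding a most probable joint value of many variables is NP-hard, even approximately. Credal sum-product networks let the weights vary, typically by ε-contamination, and call a classification robust if no such variation changes it. We show that any fixed amount of this imprecision removes the hardness. For every ε > 0, a randomized polynomial-time algorithm takes any sum-product network with categorical input nodes and returns a class that is exactly the most probable one for some weights in the ε-contamination. In particular, it solves every ε-robust instance of marginal maximum a posteriori inference exactly. There is no restriction on depth, node sharing, domain sizes or the number of class variables. We also give a deterministic polynomial-time approximation scheme for the logarithm of the maximum posterior probability. Under the Gap Exponential Time Hypothesis, the degree of either polynomial must grow almost linearly in 1/ε.

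*Keywords:* Sum-product networks, credal classification, maximum a posteriori inference, E-admissibility, perturbation stability.

## 1. Introduction

Sum-Product Networks (SPNs) represent high-dimensional distributions by circuits from which any marginal probability can be read in one pass [18]. Many applications, such as multi-label classification and image completion, ask instead for a most probable joint value of a large set of class variables. This is maximum a posteriori (MAP) inference. In networks of size $s$ it is NP-hard to approximate within a factor $2^{s^c}$, for every $c<1$ [3, 15]. It is tractable when the network is selective and no variable is summed out [17]. Search and sampling also succeed when the best class has non-negligible probability [5, 20].

Mauá, Conaty, Cozman, Poppenhaeger and de Campos [14] argued that learned weights should not be taken at face value. They introduced Credal Sum-Product Networks (CSPNs), whose weights range over sets. Following [4], they measured the robustness of a classification by the amount of $\epsilon$-contamination needed to change it. Their classification algorithm requires a bounded number of classes. With many class variables and general sets of weights, they proved that even comparing two given classes is coNP-complete. Later work tests the robustness of MAP classes in selective models, where such classes are already easy to find [10, 13].

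In this work we ask whether a robust classification can be hard to find, and we show that it cannot. For each fixed $\epsilon>0$ we compute, in randomized polynomial time, a class together with weights in the $\epsilon$-contamination for which it is the unique MAP class. The class is therefore acceptable under E-admissibility, maximality and interval dominance. Whenever the original classification is $\epsilon$-robust, it is the class returned. The only assumption is that class variables enter the network through categorical distributions, as they do in networks learned by LearnSPN [7].

The question is an instance of the one that Bilu and Linial [2] asked about stable instances of hard problems. It has been studied for MAP inference in ferromagnetic Potts models, where the results require stability under perturbations by a factor of two [9]. In the terminology of Makarychev and Makarychev [11], our algorithm is *certified*, and its outer loop follows their scheme of repeated improvement. We also use the circuit decomposition of Valiant, Skyum, Berkowitz and Rackoff [22] (see [19] for the multilinear case) and the notion of a spread family [1]. The main new ingredient is a search over changes to logarithmically many variables that takes polynomial time, although the number of such changes is superpolynomial.

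The paper proceeds as follows. Sections 2 and 3 fix notation for SPNs and CSPNs. Section 4 gives an approximation scheme for the log-probability of a MAP class, which settles the case of interval dominance. Section 5 shows how to improve a given class. Section 6 proves the main result (Theorem 3) and a lower bound on the dependence on $\epsilon$. Section 7 lists open questions, and the Appendix contains the search over small changes.

## 2. Sum-Product Networks

We use SPNs as defined in [14]. Leaves are indicators of values of finite-valued variables. The children of a sum node have equal scopes and weights that add up to one. The children of a product node have disjoint scopes. A node may have several parents.

Fix class variables $X_1,\dots,X_n$ and evidence $e$ of positive probability on some other variables. All remaining variables are summed out. A *class* is a joint value $x$ of the class variables, and we write $S(x)=\mathbb P(x,e)$. A *MAP class* maximizes $S$. The number of variables on which $x$ and $y$ differ is $d(x,y)$. All input numbers are rational, and running times are stated up to a factor polynomial in the input length.

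A *reduced network* is like an SPN, except that product nodes have two children, weights need only be nonnegative, and each leaf is a nonnegative function of one class variable. We obtain a reduced network for $S(x)$, of linear size, by splitting products, substituting the evidence and absorbing constant subnetworks into weights. We let $s\ge2$ bound its number of nodes and arcs, and write $\mathrm{sc}(i)$ for the scope of node $i$.

An *induced tree* from $i$ keeps one child of each sum node it reaches and both children of each product node it reaches. It reaches no node twice. Its value at $x$ is the product of its weights and leaf values. The function computed by $i$, written $[i]$, is the sum of these values over all induced trees from $i$.

For a node $u$, let $[i:u]$ be the corresponding sum over trees from $i$ that reach $u$ and are cut off there, with $u$ given value one. Its scope is $\mathrm{sc}(i)\setminus\mathrm{sc}(u)$. We also put $[i:\bot]=[i]$. Those functions $[i:u]$ that are not identically zero are called *pieces*. There are at most $2s^2$ pieces, and each is a constant or is computed by a reduced network of size at most $s$.

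Keeping only the trees that use an arc $t\to j$ (on the path to $u$, if $u\neq\bot$) gives the pointwise inequalities

$$[i:u]\ \ge\ [i:t]\;w_{tj}\;[j:u]\qquad\text{if $t$ is a sum node,}\tag{1}$$

$$[i:u]\ \ge\ [i:t]\;[j:u]\;[j']\qquad\text{if $t$ is a product node with children $j,j'$.}\tag{2}$$

If a right side is not identically zero, the scopes of its factors partition the scope of the left side.

These inequalities lead to the following *combination procedure*. Each piece $P$ holds an assignment $z_P$ to its scope, initially some *seed*. In a round, $P$ considers every instance of (1) and (2) that has $P$ on the left, and joins the assignments held by the factors on the right. It keeps the best of these assignments and its current one. A round takes polynomial time, and $P(z_P)$ never decreases. The inductions below have depth logarithmic in the input length, so linearly many rounds suffice.

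**Lemma 1.** *Let $A$ be a set of at least two variables in the scope of a piece $P$. Then $P$ is a sum of at most $s^2$ products, each obtained by one or two applications of (2). Each product has at most five factors, and the scope of each factor contains at most $|A|/2$ variables of $A$.*

*Proof.* This is the argument of [22]. Call a node heavy if its scope contains more than half of $A$. No leaf is heavy. Every induced tree from a heavy node $i$ contains exactly one heavy product node $t$ with no heavy child. Hence $[i]=\sum_t[i:t][j][j']$, where $t$ ranges over such nodes.

Now let $P=[i:u]$ with $u\ne\bot$. Then $i$ is heavy and $u$ is not. Every path from $i$ to $u$ has exactly one arc $t\to j$ from a heavy node to a node that is not heavy, and $t$ is a product node. Hence $P=\sum_t[i:t][j:u][j']$. If $j'$ is heavy, expand $[j']$ by the first identity. □

## 3. Credal Sum-Product Networks

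For $0<\epsilon<1$, the *$\epsilon$-contamination* of an SPN is the CSPN in which the weight vector $w_i$ of each sum node may be replaced by $(1-\epsilon)w_i+\epsilon v_i$, for any probability vector $v_i$ [14]. A node with several parents still has a single weight vector. We write $S_{\mathbf w}$ for the network with weights $\mathbf w$. The minimum and maximum of $S_{\mathbf w}(x)$ over the contamination are $\underline S(x)$ and $\overline S(x)$.

There are three standard criteria for accepting a class $y$ [21]:

- $y$ is *E-admissible* if it is a MAP class of some $S_{\mathbf w}$ in the contamination.
- $y$ is *maximal* if no class $x$ has $S_{\mathbf w}(x)>S_{\mathbf w}(y)$ for all such $\mathbf w$.
- $y$ is *interval undominated* if no class $x$ has $\underline S(x)>\overline S(y)$.

Each condition implies the next. We call $y$ *$\epsilon$-robust* if it is the unique MAP class for all weights in the contamination.

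An *input node* for $X_v$ is a sum node whose children are all the indicators of $X_v$. Zero weights are allowed. An SPN has *categorical inputs* if every parent of an indicator of a class variable is an input node. Any SPN can be given this form by inserting input nodes, which preserves the distribution but can enlarge the contamination. The assumption is not needed in Section 4.

## 4. Likelihood

Although the probability of a MAP class cannot be approximated, its logarithm can. We maximize exactly those pieces whose maximum is large, and run the combination procedure from these seeds.

**Theorem 1.** *For every SPN, a deterministic algorithm finds in time $s^{O(1/\epsilon)}$ a class $y$ with*

$$\mathbb P(y\mid e)\ \ge\ \Big(\max_x\mathbb P(x\mid e)\Big)^{1+\epsilon}.$$

*Proof.* Delete the nodes that are identically zero and rescale the others to total mass one. The root then computes $\mathbb P(\cdot\mid e)$, and every piece has total mass at most one.

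Let $k=7\epsilon^{-1}\ln s$. For each piece, extend partial assignments one variable at a time, discarding those of mass below $e^{-k}$, as in [5]. At most $e^k$ assignments survive at each length. This finds a maximizer whenever the maximum is at least $e^{-k}$, and we use it as the seed. Leaves are also seeded with a maximizer. All other seeds are arbitrary.

Fix a MAP class $x$, and call $-\ln P(x)$ the *cost* of a piece $P$. A piece is *easy* if it is a leaf, is a constant, or has cost at most $k$. Easy pieces satisfy $P(z_P)\ge P(x)$. We claim that every other piece of finite cost $H$ ends with

$$\ln P(x)-\ln P(z_P)\ \le\ \epsilon H-4\ln s.\tag{3}$$

First let $P=[i]$. Descend each induced tree, choosing the costlier child at product nodes. Stop at the first node $j$ that is a leaf or has cost at most $H/2$, and let $t$ be its parent. Some arc $t\to j$ accounts in this way for at least a fraction $1/s$ of $P(x)$. The costs of the factors in the corresponding inequality (1) or (2) then add up to at most $H+\ln s$.

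The factors other than $[i:t]$ multiply to at most $[t](x)<e^{-H/2}$, so $[i:t]$ costs at most $H/2+\ln s$. The factor $[j']$, if present, costs no more than $[j]$, and hence at most $(H+\ln s)/2$.

For $P=[i:u]$, follow the path to $u$ and stop at the first $j$ for which $[j:u]$ costs at most $H/2$. The same bounds hold for the total cost and for $[i:t]$. If a side factor $[j']$ appears and is not easy, split it as above.

In both cases, $P$ is bounded below by a product whose value at $x$ is at least $P(x)/s^2$. The costs of its factors add up to at most $H+2\ln s$. Each factor that is not easy has cost $H_l\le H/2+\frac32\ln s\le\frac57H$. By induction, the left side of (3) is at most

$$2\ln s+\sum_l(\epsilon H_l-4\ln s),$$

where $l$ ranges over the factors that are not easy. If there is at most one such factor, (3) follows from $\epsilon H>7\ln s$ and the bound on $H_l$. If there are two or more, it follows from $\sum_lH_l\le H+2\ln s$. The root is easy or satisfies (3), which proves the theorem. □

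Contamination makes up for the error in Theorem 1. The inequality used next is an analogue for SPNs of one known for $\epsilon$-biased random walks [8].

**Corollary 1.** *An interval undominated class in the $\epsilon$-contamination of any SPN can be found in deterministic time $s^{O(1/\epsilon)}$.*

*Proof.* We show that $\overline S(y)\ge S(y)^{1-\epsilon}$ for every $y$. Going upward, let each sum node put its free mass $\epsilon$ on the child with the largest new value. We claim that a node of old value $a$ gets new value at least $a^{1-\epsilon}$. This is clear for indicators and product nodes. At a sum node whose largest old child value is $b>0$, the new value is at least

$$(1-\epsilon)\,a\,b^{-\epsilon}+\epsilon\, b^{1-\epsilon}\ \ge\ a^{1-\epsilon},$$

by the weighted inequality of arithmetic and geometric means. The class $y$ of Theorem 1 has $S(y)\ge(\max_xS(x))^{1+\epsilon}$. Therefore $\overline S(y)\ge\max_xS(x)\ge\max_x\underline S(x)$. □

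## 5. Improving a Class

Corollary 1 does not give E-admissibility or maximality, because weights that favor $y$ may favor its competitors just as much. When a competitor differs from $y$ in few variables, contamination may change their ratio very little. We therefore need an approximation whose error is proportional to the distance from $y$.

A reduced network is *$L$-bounded at $y$* if every leaf $\ell$, on a variable $X_v$, satisfies

$$\ell(y_v)>0\qquad\text{and}\qquad\sum_{a\ne y_v}\ell(a)\le L\,\ell(y_v).$$

The next lemma handles competitors within distance $k$. We need it for $k$ of order $\log s$, where trying all competitors takes superpolynomial time.

**Lemma 2.** *Let $k\ge L\ge8$ be integers. Let $N$ be a reduced network that is $L$-bounded at $y$, has at most $L^k$ nodes, and has at most $k$ product nodes on each path. A randomized algorithm running in time $\exp(O(kL^3\log^4L))$ finds, with probability at least $1-e^{-k}$, a class $z$ such that*

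$$N(z)\ \ge\ N(x)\,e^{-3d(x,y)/L}\qquad\text{whenever } d(x,y)\le k.$$

The class $z$ may be far from $y$. The proof is long and is given in the Appendix. Using the lemma to seed the combination procedure removes the restrictions on distance and depth.

**Theorem 2.** *Let $L\ge8$ be an integer and let $N$ be a reduced network that is $L$-bounded at $y$. A randomized algorithm running in time $s^{O(L^4\log^4L)}$ finds, with probability at least $1-s^{-3L}$, a class $z$ such that*

$$N(z)\ \ge\ N(x)\,e^{-4d(x,y)/L}\qquad\text{for all }x.$$

*Proof.* Let $k=\lceil4L\ln s\rceil$. Apply Lemma 1 to every piece with at least two variables, taking $A$ to be its whole scope. Absorb constant factors into weights and make the products binary. This computes every nonconstant piece by a reduced network with at most $10s^4\le L^k$ nodes and at most $3\log_2n\le k$ product nodes on each path.

The leaves of this network are one-variable pieces. They are nonnegative combinations of original leaves, so the network is $L$-bounded at $y$. Seed each piece by Lemma 2 and run the combination procedure. All seeds are correct except with probability $2s^2e^{-k}\le s^{-3L}$.

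Put $\nu(d)=0$ for $d\le k$ and $\nu(d)=2d/k-1$ for $d>k$. We claim that if $x$ differs from $y$ on $d$ variables of a piece $P$, then

$$P(z_P)\ \ge\ P(x)\,e^{-3d/L}\,s^{-2\nu(d)}.$$

For $d\le k$ the seed already satisfies this. For $d>k$, apply Lemma 1 to the set of differing variables. One of the products has value at least $P(x)/s^2$ at $x$. Its factors contain $d_l\le d/2$ differing variables each, with $\sum_ld_l=d$. By induction it suffices to check that $1+\sum_l\nu(d_l)\le\nu(d)$.

The left side is $1$ if no $d_l$ exceeds $k$. It is at most $d/k$ if exactly one does, and at most $2d/k-1$ if several do. This proves the claim. The theorem follows at the root, because $s^{2\nu(d)}\le e^{d/L}$. □

## 6. Credal Classification

Let $S$ have categorical inputs, and treat the input nodes of class variables as the leaves $\ell$ of its reduced network. For a class $y$, let $S^y$ be the member of the $\epsilon$-contamination in which each input node of $X_v$ puts its free mass on $y_v$. All other weights stay unchanged.

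We look for a class $y$ that is the MAP class of its own network $S^y$. Starting anywhere, we use Theorem 2 to increase $\Phi(y)=S^y(y)$ until this is no longer possible.

**Theorem 3.** *For every SPN with categorical inputs, a randomized algorithm running in time*

$$s^{O(\epsilon^{-4}\log^4(2/\epsilon))}$$

*finds, with probability at least $1-1/s$, a class $y$ that is the unique MAP class of $S^y$. In particular, $y$ is E-admissible and maximal in the $\epsilon$-contamination of $S$.*

*Proof.* The function $\Phi$ is computed by the network whose leaves are $(1-\epsilon)\ell+\epsilon$. These leaves take values in $[\epsilon,1]$, and every induced tree has $n$ of them. Thus

$$\epsilon^n\,\mathbb P(e)\ \le\ \Phi(y)\ \le\ \mathbb P(e)\qquad\text{for all }y.\tag{4}$$

Given the current class $y$, let $N$ be the network whose leaves take the value $(1-\epsilon)\ell(y_v)+\epsilon$ at $y_v$ and the value $\ell(a)$ at each $a\ne y_v$. Comparing leaves gives

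$$N(y)=\Phi(y)\qquad\text{and}\qquad(1-\epsilon)^{-d(x,y)}S^y(x)=N(x)\le\Phi(x).$$

The network $N$ is $L$-bounded at $y$ for $L=\lceil8/\epsilon\rceil$. Compute $z$ by Theorem 2. If $\Phi(z)\ge(1+\epsilon/2)\Phi(y)$, replace $y$ by $z$ and repeat. Otherwise return $y$.

By (4) there are at most $sL^2$ iterations. All of them meet the guarantee of Theorem 2, except with probability $sL^2s^{-3L}\le1/s$. Assume that they do, and suppose that some $x\ne y$ has $S^y(x)\ge S^y(y)$. With $d=d(x,y)\ge1$, we get

$$\Phi(z)\ \ge\ N(z)\ \ge\ e^{-4d/L}N(x)\ \ge\ e^{(\epsilon-4/L)d}\,\Phi(y)\ \ge\ (1+\epsilon/2)\,\Phi(y).$$

So the algorithm does not stop at such a $y$. □

An $\epsilon$-robust class is the only E-admissible class, which gives the following consequence.

**Corollary 2.** *For every fixed $\epsilon>0$, MAP inference in SPNs with categorical inputs can be solved exactly in randomized polynomial time on all instances whose MAP class is $\epsilon$-robust.*

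The distribution of $S^y$ does not depend on how the model is represented. It is obtained by drawing from the model and then overwriting each $X_v$ with $y_v$, independently with probability $\epsilon$. In this form, Theorem 3 applies to any model that compiles efficiently into an SPN. Examples are hidden Markov models and Bayesian networks of bounded treewidth, with domains of any size.

We now show that the degree of the polynomial must depend on $\epsilon$, even under the weakest criterion. The randomized Gap Exponential Time Hypothesis (Gap-ETH) [6, 12] asserts that there are constants $c,\delta>0$ with the following property. No randomized algorithm running in time $O(2^{cM})$ distinguishes satisfiable 3-CNF formulas with $M$ clauses from those in which every assignment violates at least $\delta M$ clauses. By the linear-size reduction of [16], we may assume that each variable occurs in at most a constant number $D$ of clauses.

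**Theorem 4.** *Under Gap-ETH, no randomized algorithm finds an interval undominated class in time $f(\epsilon)\,s^{o(1/(\epsilon\log(1/\epsilon)))}$, for any function $f$. This holds even for SPNs with categorical inputs in which each internal node has at most one parent.*

*Proof.* Take a formula with $M$ clauses on $n\le3M$ variables, which will be the class variables. Let $b=\lfloor\delta/(43\epsilon)\rfloor$, with $\epsilon\le1/2$ small enough that $b\ge D$. Divide the clauses into $r=\lceil M/b\rceil$ groups of size at most $b$.

Build a tree of sum nodes that first picks a uniform clause from each group, and then a uniform bit for each variable in the picked clauses. End each branch with a product of input nodes and one indicator. The input node of $X_v$ is a point mass at the picked bit if there is one, and is uniform otherwise. The indicator is that of $E=1$ if the picked bits satisfy all picked clauses, and that of $E=0$ otherwise. The evidence is $E=1$. For large $M$, the size is $O(M(8b)^r)=2^{O(M\epsilon\log(1/\epsilon))}$.

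Fix any weights in the contamination. For a satisfying assignment $x^*$, the branches whose bits agree with $x^*$ give

$$S_{\mathbf w}(x^*)\ \ge\ 2^{-n}(1-\epsilon)^{2n}\ \ge\ 2^{-n}e^{-4\epsilon n}.$$

Each clause is picked from its group with probability at least $1/(2b)$, whatever was picked before. An assignment that violates $q$ clauses therefore satisfies the picked clauses with probability at most $e^{-q/(2b)}$. Also, a point-mass input node emits the wrong bit with probability at most $\epsilon$.

Suppose that $x$ violates at least $\delta M$ clauses. Let $x'$ stand for $x$ overwritten by the picked bits. Summing over $x'$ gives

$$S_{\mathbf w}(x)\ \le\ \Big(\frac{1+\epsilon}2\Big)^{n}\sum_{x'}\epsilon^{d(x,x')}\,e^{-(\delta M-D\,d(x,x'))/(2b)}\ \le\ 2^{-n}e^{3\epsilon n-\delta M/(2b)}.$$

Since $\delta M/(2b)>7\epsilon n$, we have $\overline S(x)<\underline S(x^*)$. So if the formula is satisfiable, every interval undominated class violates fewer than $\delta M$ clauses. For a small enough constant $\epsilon$, the assumed algorithm would then decide the gap problem in time $O(2^{cM})$. □

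The exponents in Theorem 1 and Corollary 1 are thus optimal up to a logarithmic factor under Gap-ETH.

## 7. Conclusion

Contamination of weights was proposed as a way to assess a classification after it has been computed. We showed that it also governs the cost of computing one. With any fixed contamination, an E-admissible class can be found in randomized polynomial time, and a robust MAP class can be found exactly. The log-probability of a MAP class admits a polynomial-time approximation scheme in every SPN.

Several questions remain. The exponent in Theorem 3 is too large for practical use, and the best possible exponent lies between roughly $1/\epsilon$ and $1/\epsilon^4$. The algorithm is randomized, and it does not decide whether the class it returns is robust. Finally, if indicators are attached directly to product nodes and are not contaminated, our results cover interval dominance but leave E-admissibility open.

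## Appendix A. Proof of Lemma 2

The algorithm lists all small changes to $y$ in which every part contributes to the gain. If a list becomes too long, many of its members can be merged into a single change with a very large gain, and we stop. Otherwise the lists are short, and each change can be assembled from members of other lists in few steps.

### A.1. Moves and states

Put $\gamma=\ln(1+1/L)$ and $\tau=L^{-5k}$. Note that $1/(L+1)\le\gamma\le1/L$.

All leaves are positive at $y$, so a node that vanishes at $y$ vanishes everywhere. Delete such nodes (if the root is one of them, there is nothing to prove) and divide every other node by its value at $y$. The weights of each sum node now add up to one. They define a distribution $\mu_i$ on the induced trees from each node $i$.

A *move* $U$ is a set of pairs $(v,a)$ with distinct variables $v$ and values $a\ne y_v$. It stands for the class obtained from $y$ by making these changes. For a tree $T$, let $\rho_T(U)$ be the product, over $(v,a)\in U$, of the value at $a$ of the leaf of $T$ on $X_v$. Then

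$$F(U)=\mathbb E_{T\sim\mu_{\rm root}}\,\rho_T(U)$$

is the value of the changed class divided by $N(y)$. Since the network is $L$-bounded,

$$\sum_{U\text{ on a given set of }j\text{ variables}}\rho_T(U)\ \le\ L^j.\tag{A.1}$$

In particular, $\rho_T(U)\le L^{|U\setminus W|}\rho_T(W)$ for $W\subseteq U$.

We first remove improbable nodes. While the surviving trees through some node have total probability below $\tau$, delete that node and those trees. This removes probability at most $L^{-4k}$, so it lowers $F(U)$ by at most $L^{-3k}$ when $|U|\le k$. If $F(U)>1$, then $U$ is nonempty and the loss is at most a factor $e^{\gamma}\le e^{\gamma|U|}$. If $F(U)\le1$, the empty move already meets the guarantee for $U$, and we return the empty move whenever it is better than the move found.

After renormalizing, we may therefore assume that every node is reached with probability at least $\tau$. It remains to find a move $Z$ with

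$$F(Z)\ \ge\ F(U)\,e^{-2\gamma|U|}\qquad\text{for all }|U|\le k.\tag{A.2}$$

A *state* $\sigma=(i,\mathcal D,B)$ consists of a node $i$, a set $\mathcal D$ of product nodes of the subnetwork at $i$, and a move $B$ inside $\mathrm{sc}(i)$. Its *mass* is

$$\pi(\sigma)=\mathbb P(i\text{ is reached})\cdot\mathbb E_{T\sim\mu_i}\big[\mathbf 1\{\mathcal D\subseteq T\}\,\rho_T(B)\big]\ \le\ F(B).$$

Only states of positive mass will occur. Let $\mu_\sigma$ be the distribution proportional to $\mu_i(T)\mathbf 1\{\mathcal D\subseteq T\}\rho_T(B)$. For a move $U$ inside $\mathrm{sc}(i)$ that avoids the variables of $B$, put $F_\sigma(U)=\mathbb E_{\mu_\sigma}\rho_T(U)$. We write $\sigma+U$ for the state with $U$ added to $B$, and $\sigma+t$ for the state with $t$ added to $\mathcal D$. Then

$$\pi(\sigma+U)=\pi(\sigma)F_\sigma(U),\qquad\pi(\sigma+t)=\pi(\sigma)\,\mu_\sigma(t\in T).$$

We will always have $|\mathcal D|\le\log_2k$. An upward pass that records which members of $\mathcal D$ occur below each node then computes masses in polynomial time. A downward pass samples from $\mu_\sigma$.

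A state is *free* if $\mathcal D$ and $B$ are empty, and we identify it with its node. A node is *marked* by $\sigma$ if its scope contains a variable of $B$ or the scope of a member of $\mathcal D$.

Let $t$ be a product node with children $t_1,t_2$. Split a move $U$ into its parts $U_1,U_2$ inside the scopes of these children and the remaining part $U_0$. Given $t\in T$, the two subtrees below $t$ and the rest of $T$ are independent under $\mu_i$. Each variable of $B$ belongs to one of these three regions. So does each node of $\mathcal D$, and its scope determines which. The regions therefore remain independent under $\mu_{\sigma+t}$, and

$$F_{\sigma+t}(U)=F_{\sigma+t}(U_0)\,F_{\sigma+t}(U_1)\,F_{\sigma+t}(U_2).\tag{A.3}$$

If a child $j$ of $t$ is not marked by $\sigma$, its subtree keeps the distribution $\mu_j$. In that case $F_{\sigma+t}$ agrees with $F_j$ on moves inside $\mathrm{sc}(j)$.

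### A.2. Sharp moves

For $\theta\ge0$, a move $U$ is *$\theta$-sharp* for $\sigma$ if

$$F_\sigma(U)\ \ge\ e^{\theta|U\setminus W|}F_\sigma(W)\qquad\text{for all }W\subseteq U.$$

We use two facts.

**(S1)** If $U$ is $\theta$-sharp for $\sigma$ and $W\subseteq U$, then $U\setminus W$ is $\theta$-sharp for $\sigma+W$.

**(S2)** If $\ln F_\sigma(U)\ge\theta|U|+g$ with $g>0$, then $U$ contains a $\theta$-sharp move of size at least $g/\ln L$.

The first follows by dividing the defining inequalities by $F_\sigma(W)$. For the second, take $W\subseteq U$ maximizing $F_\sigma(W)e^{-\theta|W|}$. It is $\theta$-sharp, and $L^{|W|}\ge F_\sigma(W)\ge e^g$.

Put $\delta=\gamma/(4\ln L)$ and $c=\lceil(e/\delta)(4L/\gamma)^{1/\delta}\rceil$, so that $\ln c=O(L\log^2L)$.

**Lemma 3.** *Let $K$ be a positive integer, and let $\mathcal L$ be a family of more than $(cK)^m/m!$ moves of size $m$ that are $\gamma$-sharp for $\sigma$. In expected time polynomial in $L^m$, $K$ and $|\mathcal L|$, one can find with probability at least $1/2$ a move $Z$ such that*

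$$F_\sigma(Z)\ \ge\ \frac\gamma8\,L^{-2m}\,e^{\gamma K/4}\,\min_{U\in\mathcal L}F_\sigma(U).$$

*Proof.* Let $\phi(p)=(cK)^p/p!$, and let $\mathcal L(W)$ consist of the members of $\mathcal L$ that contain $W$. Among subsets of members, choose $W$ maximizing $|\mathcal L(W)|/\phi(m-|W|)$. The ratio exceeds one at $W=\emptyset$ and equals one when $|W|=m$. Hence $p=m-|W|\ge1$.

Call the sets $U\setminus W$, for $U\in\mathcal L(W)$, *petals*, and let $Q$ be a uniform petal. By the choice of $W$, every move $A$ of size $j\le p$ satisfies

$$\mathbb P(A\subseteq Q)\ \le\ \frac{\phi(p-j)}{\phi(p)}\ \le\ \Big(\frac p{cK}\Big)^j.\tag{A.4}$$

Let $\mu'=\mu_{\sigma+W}$ and $f(T)=\mathbb E_Q\,\rho_T(Q)$. Sharpness gives $\mathbb E_{\mu'}f\ge e^{\gamma p}$, while $f\le L^p$. So the event $G=\{f\ge e^{3\gamma p/4}\}$ has $\mu'(G)\ge\gamma L^{-p}/4$.

For a set $V$ of at most $K$ variables, let $Q^V$ be $Q$ with its changes on $V$ removed, and put $f_V(T)=\mathbb E_Q\,\rho_T(Q^V)$. We compare $f$ with $f_V$. Let $j=\lceil\delta p\rceil$. Petals with fewer than $j$ changes on $V$ contribute at most $L^{\delta p}f_V(T)=e^{\gamma p/4}f_V(T)$ to $f(T)$. By (A.1) and (A.4), the other petals contribute at most

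$$\sum_{\substack{A\text{ inside }V\\|A|=j}}\rho_T(A)\,L^{p-j}\,\mathbb P(A\subseteq Q)\ \le\ \binom Kj L^p\Big(\frac p{cK}\Big)^j\ \le\ L^p\Big(\frac e{\delta c}\Big)^j\ \le\ \frac\gamma4.$$

Since $e^{3\gamma p/4}-\gamma/4\ge e^{\gamma p/2}$, it follows that

$$f_V(T)\ \ge\ e^{\gamma p/4}\qquad\text{for all }T\in G.\tag{A.5}$$

Draw $T$ from $\mu'$ conditioned on $G$, by rejection. Then draw $r=\lceil K/p\rceil$ petals in turn. At step $l$, let $V_l$ be the set of variables of the earlier petals, so that $|V_l|<K$. Choose $Q_l$ with probability proportional to $\rho_T(Q_l^{V_l})$. Let $Y$ be the union of the moves $Q_l^{V_l}$.

Relative to $r$ independent uniform petals, the sequence $(Q_1,\dots,Q_r)$ has density

$$\mathbb E_{T\sim\mu'}\Big[\frac{\rho_T(Y)}{\prod_lf_{V_l}(T)}\ \Big|\ G\Big]\ \le\ \frac{F_{\sigma+W}(Y)\,e^{-\gamma K/4}}{\mu'(G)},$$

by (A.5). Any density relative to a probability measure is at least $1/2$ with probability at least $1/2$ under the distribution it defines. In that event, $F_{\sigma+W}(Y)\ge(\gamma/8)L^{-p}e^{\gamma K/4}$. Finally, $F_\sigma(W)\ge L^{-p}F_\sigma(U)$ for every $U\in\mathcal L(W)$. So $Z=W\cup Y$ has the required value. □

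### A.3. The algorithm

For $1\le m\le k$, put

$$\xi=(m/k)^{1/4},\qquad\kappa=\frac{\gamma}{48\ln L},\qquad K_m=\Big\lceil\frac{36k^2\ln L}{\gamma m}\Big\rceil,\qquad M_m=\frac{(cK_m)^m}{m!}.$$

A move $U$ of size $m$ is *viable* for $\sigma$ if it is $\gamma$-sharp and $\pi(\sigma+U)\ge\tau^{k/m}$. This can be tested with $2^m$ evaluations.

The procedure $\mathrm{List}(\sigma,m)$ returns $\{\emptyset\}$ if $m=0$. Otherwise it forms a set of candidates. For $m=1$, the candidates are all moves of size one. For $m\ge2$, they are formed as follows.

1. Draw $CL^mk^{11}$ trees from $\mu_\sigma$, where $C$ is a large absolute constant. Select the marked product nodes of these trees. If $\sigma$ is free, select all their product nodes.
2. For each selected node $t$ and each integer $m'$ with $\kappa^2\xi^2m\le m'\le m$, collect moves of size $m'$. If $m'\le m/2$, take those returned by $\mathrm{List}(\sigma+t,m')$. If $m'>m/2$, take those stored at the unmarked children of $t$.
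3. For each collected move $W$ and each $W'$ returned by $\mathrm{List}(\sigma+W,m-|W|)$, make $W\cup W'$ a candidate.

The procedure returns the viable candidates, unless there are more than $M_m$ of them. In that case it reports an *overflow*, which ends the whole search.

The main algorithm visits the nodes $i$, children before parents, and stores $\mathrm{List}(i,m)$ at $i$ for $m=0,\dots,k$. If no overflow occurs, it returns the best move stored at the root.

Suppose that an overflow occurs at a state $\sigma=(i,\mathcal D,B)$ and size $m$. Apply Lemma 3 to the viable candidates, with $K=K_m$. We repeat it $O(k)$ times, cut off runs that take too long, and keep the best result. Except with probability $e^{-2k}$, this gives a move $Z$ with

$$F(B\cup Z)\ \ge\ \pi(\sigma+Z)\ \ge\ \frac\gamma8\,L^{-2m}\,L^{9k^2/m}\,\tau^{k/m}\ \ge\ L^k,$$

where we used $\gamma/8\ge L^{-k}$. Every move of size at most $k$ has value at most $L^k$. So $B\cup Z$ satisfies (A.2), and we return it.

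### A.4. Running time

No recursive call has a free state, because the lists of free states are read from storage. Every call satisfies $|B|+m\le k$. It also satisfies $|\mathcal D|\le\log_2k$, since the size is at least halved whenever a node is added to $\mathcal D$. The marked nodes of a tree lie on at most $|B|+|\mathcal D|$ paths from its root. A tree therefore has at most $2k^2$ marked product nodes.

We have $\ln M_m=O\big(m(L\log^2L+\log(k/m))\big)$. Hence a call of size $m$ at a state that is not free makes at most

$$\exp\Big(O\big(\log k+m(L\log^2L+\log(k/m))\big)\Big)\tag{A.6}$$

recursive calls. Each of them has size at most $(1-\kappa^2\xi^2)m$.

Consequently, a chain of nested calls contains $O(\kappa^{-2}2^{a/2})$ calls with size in $(k2^{-a-1},k2^{-a}]$. The logarithm of the product of the bounds (A.6) along the chain is at most

$$\sum_{0\le a\le\log_2k}O\Big(\kappa^{-2}\,2^{a/2}\big(\log k+k2^{-a}(L\log^2L+a)\big)\Big)=O(kL^3\log^4L).$$

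The initial calls at free states, with their larger selections in step 1, add a factor $L^{O(k)}$. Forming and testing candidates, and handling an overflow, add a factor $\exp(O(kL\log^2L))$ and a polynomial in the input length. This gives the running time stated in Lemma 2.

### A.5. Correctness

Define two thresholds, both increasing in $m$ and lying in $[\gamma,2\gamma]$:

$$\theta(m)=\gamma(1+\xi),\qquad\theta^\circ(m)=\gamma\big(1+\xi-\kappa\xi^2/4\big).$$

We use these formulas for real $m\in[0,k]$. Since $2^{-1/4}<0.85$ and $\kappa<0.1$, they satisfy

$$\theta^\circ(m)-\theta(m/2)\ \ge\ \gamma\xi/8,\qquad\theta\big((1-\kappa\xi)m\big)\ \le\ \theta^\circ(m).\tag{A.7}$$

A *target* of $\mathrm{List}(\sigma,m)$ is a viable move of size $m$ that is $\theta^\circ(m)$-sharp if $\sigma$ is free, and $\theta(m)$-sharp otherwise. We show that, with high probability, every call that returns a list includes all its targets. This is clear for $m\le1$.

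Fix a target $U$ of size $m\ge2$, and put

$$(\theta^+,\theta^-)=\begin{cases}\big(\theta^\circ(m),\ \theta(m/2)\big)&\text{if $\sigma$ is free,}\\ \big(\theta(m),\ \theta^\circ(m)\big)&\text{otherwise,}\end{cases}\qquad g=(\theta^+-\theta^-)\,m.$$

In both cases $g\ge\gamma\kappa\xi^2m/4\ge k^{-6}$, using $k\ge L\ge8$.

*Step 1: a sampled tree contains a good node with sufficient probability.* Call a node *active* if its scope contains more than $m/2$ variables of $U$ and, when $\sigma$ is not free, it is also marked. The active nodes of a tree form a path starting at its root. This path cannot end at a sum node, because activity depends only on the scope. It cannot end at a leaf, because $m\ge2$. Thus every tree contains exactly one active product node $t$ with no active child. Summing over such nodes,

$$\sum_t\mu_\sigma(t\in T)\,F_{\sigma+t}(U)=F_\sigma(U)\ \ge\ e^{\theta^-m+g}.$$

Call such a node $t$ *good* if

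$$F_{\sigma+t}(U)\ge e^{\theta^-m+g/2}\qquad\text{and}\qquad\mu_\sigma(t\in T)\ge L^{-4k}.$$

Since $F_{\sigma+t}(U)\le L^m$, the first condition holds with probability at least $(g/2)L^{-m}$. The second fails with probability at most $L^{-3k}$. A sampled tree therefore contains a good node with probability at least $L^{-m}k^{-6}/4$. The procedure selects any such node.

*Step 2: a good node splits the target into targets of other calls.* Let $t$ be good. By (A.3), one of the three parts $U_l$ of $U$ satisfies

$$\ln F_{\sigma+t}(U_l)\ \ge\ \theta^-|U_l|+g/6.$$

By (S2), this part contains a move $W$ that is $\theta^-$-sharp for $\sigma+t$ and has size at least $g/(6\ln L)$. Thus $|W|\ge\kappa^2\xi^2m$. If $\sigma$ is free, (A.7) gives the stronger bound $|W|\ge\kappa\xi m$.

Suppose that $|W|\le m/2$. Then $\theta^-\ge\theta(m/2)\ge\theta(|W|)$. Moreover, $F_{\sigma+t}(W)\ge1$ and $\pi(\sigma)\ge L^{-m}\pi(\sigma+U)$, so

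$$\pi(\sigma+t+W)\ \ge\ L^{-m}\,\tau^{k/m}\,L^{-4k}\ \ge\ \tau^{k/m+1}\ \ge\ \tau^{k/|W|}.$$

Hence $W$ is a target of $\mathrm{List}(\sigma+t,|W|)$.

Suppose instead that $|W|>m/2$. Fewer than $m/2$ variables of $U$ lie outside $\mathrm{sc}(t)$, so $W$ lies inside a child $j$ of $t$. This child is not active, so it is unmarked and $\sigma$ is not free. By the remark after (A.3), $W$ is $\theta^\circ(m)$-sharp for the free state $j$. Also $\pi(j+W)\ge\pi(j)\ge\tau\ge\tau^{k/|W|}$. Hence $W$ is a target of the stored call $\mathrm{List}(j,|W|)$.

In either case, (S1) shows that $U\setminus W$ is $\theta^+$-sharp for $\sigma+W$. We have $\theta^+\ge\theta(m-|W|)$, by monotonicity if $\sigma$ is not free and by (A.7) if it is. Adding $U\setminus W$ to $\sigma+W$ gives the state $\sigma+U$, whose mass is at least $\tau^{k/m}$. So $U\setminus W$ is empty or is a target of $\mathrm{List}(\sigma+W,m-|W|)$.

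It follows that $U$ is a candidate, provided that a good node is sampled and the calls completed earlier have returned all their targets.

*Step 3: all calls succeed together.* At the start of each call, fix $\lfloor M_m\rfloor+1$ of its targets, or all of them if there are fewer. By Step 1, the samples contain no good node for a given target with probability at most $e^{-Ck^5/4}$. By Section A.4, the number of pairs consisting of a call and a fixed target is $\exp(O(k^5))$, where the implied constant grows only logarithmically with $C$. For large $C$, every fixed target therefore has a sampled good node, except with probability $e^{-2k}$.

In that event, induction on the order of completion shows that every call either ends in an overflow or returns all its targets. Overflows were handled in Section A.3.

If no overflow occurs, let $|U|\le k$ and take $W\subseteq U$ maximizing $F(W)e^{-2\gamma|W|}$. This move is $2\gamma$-sharp for the root, so it is empty or a target there. It is therefore stored at the root, and $F(W)\ge F(U)e^{-2\gamma|U|}$. This proves (A.2). The total failure probability is at most $2e^{-2k}\le e^{-k}$. □
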